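# Sharp limits of Gaussian importance sampling and of its optimal projection for rare events

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Masri, Morio and Simatos identified the best low-rank Gaussian auxiliary density for importance sampling. We determine how well this density, or any other single Gaussian density, can perform when estimating the probability of an event under the standard Gaussian law. We first prove an exact extremal inequality. Among all events of a given probability, in any dimension, and all Gaussian auxiliary densities, the Kullback–Leibler divergence and the variance are smallest for a symmetric slab sampled with a rank-one perturbation of the identity. In particular, the relative variance per sample exceeds $0.29$ for every event of probability at most $0.01$. We then prove a lower bound that depends only on the auxiliary density. It implies that if some Gaussian density has divergence $K$, then the optimal projection on $O(e^{2K})$ directions has divergence $O(e^{2K})$. It also implies that when the rank-one projection has bounded divergence, the optimal mean stays at bounded distance from the projection line. Examples show that these orders are optimal.

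## 1. Introduction

The probability of a rare event under a Gaussian law is commonly estimated by importance sampling (IS) from another Gaussian density. The quality of this auxiliary density is measured by the variance of the estimator, or by its Kullback–Leibler (KL) divergence from the zero-variance density, which is closely related to the required sample size [7].

In high dimension a full covariance matrix is expensive to learn. El Masri, Morio and Simatos [9] therefore modify the identity matrix in only $k$ directions. They prove that the KL-optimal directions are the eigenvectors of the conditional covariance matrix whose eigenvalues maximize $\ell(x)=x-1-\log x$. Their theorem locates the optimum but says nothing about its value, and their experiments raise three questions.

1. How small can the divergence, or the variance, be made?
2. Can a full covariance matrix succeed on events where every projection of bounded rank fails?
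3. Why is the optimal mean so often aligned with the first optimal direction? This question is asked in the conclusion of [9].

We study these questions for arbitrary measurable events, with no assumption of convexity, smoothness or low intrinsic dimension. Our main result answers the first one exactly, for each value of the probability, and shows that symmetric slabs are the only extremal events. A second lower bound answers the second question in the negative when success means bounded KL divergence. It also shows that the alignment in the third question is forced whenever one direction gives a bounded divergence and the mean tends to infinity.

Section 2 fixes the notation. Section 3 states the results and compares them with earlier work. Sections 4 and 5 contain the proofs, Section 6 establishes sharpness on four test cases, and Section 7 concludes.

## 2. Importance sampling of an event

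Let $f$ be the standard Gaussian density on $\mathbb R^n$. An *event* is a measurable set $A\subset\mathbb R^n$ with $p=\int_Af\in(0,1)$. Given independent samples $X_1,\dots,X_N$ from a density $g$, the IS estimator of $p$ is
$$\hat p_N=\frac1N\sum_{i=1}^N\mathbb 1_A(X_i)\frac{f(X_i)}{g(X_i)}.$$
The zero-variance density is $g^*=g^*_A=f\mathbb 1_A/p$. We denote its mean by $m^*$ and its covariance matrix by $\Sigma^*$. Throughout, $g=g_{m,\Sigma}$ is a Gaussian density with mean $m$ and positive definite covariance matrix $\Sigma$.

To treat the KL divergence and the variance together, we use the Rényi divergences
$$D_1(g^*,g)=D(g^*,g)=\int g^*\log\frac{g^*}{g},\qquad D_\alpha(g^*,g)=\frac1{\alpha-1}\log\int (g^*)^\alpha g^{1-\alpha}\quad(\alpha>1).$$
They are nondecreasing in $\alpha$. The relative variance per sample is
$$N\operatorname{Var}(\hat p_N)/p^2=e^{D_2(g^*,g)}-1.$$

The logarithm of a ratio of Gaussian densities is a quadratic polynomial. Hence every Gaussian density $g$ satisfies
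$$D(g^*,g)=D(g^*,g_{m^*,\Sigma^*})+D(g_{m^*,\Sigma^*},g).\tag{2.1}$$
Moreover,
$$2D(g_{m^*,\Sigma^*},g_{m,\Sigma})=\operatorname{tr}\ell\big(\Sigma^{-1/2}\Sigma^*\Sigma^{-1/2}\big)+(m^*-m)^\top\Sigma^{-1}(m^*-m).\tag{2.2}$$

## 3. Main results and positioning of the paper

### 3.1. What projection achieves

Let $(\lambda_j^*,\mathbf d_j^*)$ be orthonormal eigenpairs of $\Sigma^*$, ordered so that $\ell(\lambda_1^*)\ge\dots\ge\ell(\lambda_n^*)$. The theorem of [9] states that, among Gaussian densities with $\operatorname{rank}(\Sigma-I_n)\le k$, the KL divergence is minimized by the mean $m^*$ and the matrix
$$\Sigma_k^*=I_n+\sum_{j\le k}(\lambda_j^*-1)\mathbf d_j^*(\mathbf d_j^*)^\top .$$
The minimal value is
$$K_k=D(g^*,g_{m^*,\Sigma_k^*})=\log\frac1p-\frac12\|m^*\|^2-\frac12\sum_{j\le k}\ell(\lambda_j^*).\tag{3.1}$$
Thus $K_n$ is the minimum over all Gaussian densities. We set $K_k=K_n$ for $k>n$.

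For $k=n$, identity (3.1) is used in [3, 5]. Since $K_n\ge0$, it gives the entropy bound
$$\|m^*\|^2+\sum_{j=1}^n\ell(\lambda_j^*)\le2\log(1/p),\tag{3.2}$$
which is related to the level-one and level-two inequalities of Boolean analysis [12]. For the mean alone, it is classical that half-spaces maximize $\|m^*\|$ at fixed $p$. They are therefore the best events for $k=0$.

With the covariance included, Beh, Flayac, Morio and Simatos [3, Lemma 8] show that $K_n\to\frac12\log(2\pi/e)\approx0.419$ for half-spaces as $p\to0$. They point out that general events are poorly understood in this regime. To our knowledge, the sharp form of (3.2) was not known.

### 3.2. The best possible event

Let $Y$ be a standard normal variable and define $a_p$ by $\mathbb P(|Y|\le a_p)=p$. A *symmetric slab* of probability $p$ is a set $\{x:|\mathbf d^\top x|\le a_p\}$ with $\|\mathbf d\|=1$. Let $h_p$ and $v_p$ be the density and the variance of $Y$ given $|Y|\le a_p$. Define the one-dimensional quantity
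$$\delta_\alpha(p)=\inf_{\lambda>0}D_\alpha(h_p,g_{0,\lambda}).$$

> **Theorem 3.1.** Let $\alpha\in[1,\infty)$ and $p\in(0,1)$. For every $n\geq 1$, every event $A\subset\mathbb R^n$ of probability $p$ and every Gaussian density $g_{m,\Sigma}$,
> $$D_\alpha(g_A^*,g_{m,\Sigma})\ge\delta_\alpha(p).$$
> Equality holds for some $(m,\Sigma)$ if and only if $A$ is a symmetric slab up to a null set. In the case of equality, $m=0$ and $\Sigma-I_n$ has rank one.

For $\alpha=1$, the theorem replaces (3.2) by the sharp inequality
$$\|m^*\|^2+\sum_{j=1}^n\ell(\lambda_j^*)\le\ell(v_p).$$
The mean and all $n$ eigenvalues of an arbitrary event thus never gain more, together, than the single nontrivial eigenvalue of a slab.

**Corollary 3.2.** *As $p\to0$,*
$$\delta_1(p)\to\frac12\log\frac{\pi e}6=0.176\ldots,\qquad e^{\delta_2(p)}\to\kappa:=\min_{s>0}\frac{\sqrt{\pi/2}}{s^2}\int_0^se^{x^2/2}\,dx=1.2904\ldots$$
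*For every event with $p\le0.01$ and every Gaussian auxiliary density, $\operatorname{Var}(\hat p_N)>0.29\,p^2/N$.*

With the budget $N=2000$ of [9], the coefficient of variation on such an event cannot go below $1.2\%$. The empirical values reported there for $\Sigma^*$ on the first two test cases are $2.5\%$ and $2.6\%$. The corollary also shows that the relative variance per sample can vanish as $p\to0$ only if one leaves the Gaussian family, as is done for instance in [11, 14].

**Remark 3.3.** The variance bound extends to adaptive schemes in which each sample is drawn from a Gaussian density chosen from the past and is weighted by its own likelihood ratio. Indeed, the centered summands are then martingale differences, and Theorem 3.1 bounds each conditional variance from below. On the other hand, the restriction to events is essential: the integrand $g/f$ is estimated with zero variance by sampling from $g$. In particular, our results do not cover the two test cases of [9] whose integrand is not an indicator function.

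### 3.3. Number of directions and position of the mean

Our second bound depends on the auxiliary density instead of on $p$. If $(\lambda_j,\mathbf d_j)$ are orthonormal eigenpairs of $\Sigma$, set
$$\sigma(g_{m,\Sigma})^2=\sum_{j=1}^n\frac{\lambda_j(\mathbf d_j^\top m)^2+\frac12(\lambda_j-1)^2}{\max\{1,(\lambda_j-1)^2\}}.$$
When all eigenvalues are at most $2$, this equals $m^\top\Sigma m+\frac12\operatorname{tr}\big((\Sigma-I_n)^2\big)$, the variance of $\log(f/g)$ under $g$. Let $c_1=1/e$ and $c_\alpha=\alpha^{-1/(\alpha-1)}$ for $\alpha>1$.

> **Theorem 3.4.** For every $\alpha\in[1,\infty)$, every event and every Gaussian density $g$,
> $$e^{D_\alpha(g^*,g)}\ge c_\alpha\sqrt{2/\pi}\;\sigma(g).$$
> As $\sigma(g)\to\infty$, the constant $\sqrt{2/\pi}$ can be replaced by $\sqrt{2\pi}-o(1)$, where the error term depends only on $\sigma(g)$. The constant $\sqrt{2\pi}$ is optimal.

Linear growth of the relative variance is classical for a mean shift applied to a half-space [1]. Theorem 3.4 shows that no event and no choice of covariance does asymptotically better for a given value of $\sigma$.

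**Corollary 3.5.** *For every event, the following hold.*

*(i) If $k\ge96\,e^{2K_n}$, then $K_k\le K_n+12\,e^{2K_n}$.*

*(ii) For every $k\le n$, the distance from $m^*$ to $\operatorname{span}(\mathbf d_1^*,\dots,\mathbf d_k^*)$ is at most $4e^{K_k}$.*

*The threshold on $k$, the bound on $K_k-K_n$ and the bound on the distance are each optimal up to a constant factor.*

Consider any sequence of events, with $n$ and $p$ varying freely. By (i), some sequence of Gaussian densities has bounded KL divergence if and only if the projection of [9] does for some fixed $k$. Au and Beck [2] already argued that the auxiliary covariance matrix should stay close to the identity in high dimension. Statement (i) quantifies this uniformly in the event and in $p$, whereas (3.2) only gives a number of directions of order $\log(1/p)$.

By (ii), the sine of the angle between $m^*$ and $\mathbf d_1^*$ is at most $4e^{K_1}/\|m^*\|$. If $K_1$ stays bounded and $\|m^*\|\to\infty$, the direction $m^*/\|m^*\|$ proposed in [8] therefore agrees asymptotically, up to sign, with the optimal direction. This is an asymptotic explanation: our constant is too large to be informative at the moderate probabilities simulated in [9]. A related observation appears in [4]: for events that depend only on a subspace of bounded dimension, $m^*$ belongs to that subspace. No such structure is assumed here.

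Finally, the price of shrinking the variance in $k$ directions can be determined exactly.

**Proposition 3.6.** *Let $\alpha\in[1,\infty)$, $k\ge1$ and $\lambda\in(0,1)$. Suppose that $\Sigma$ has at least $k$ eigenvalues in $(0,\lambda]$. Then for every event $A$ and every $m$,*
$$D_\alpha(g_A^*,g_{m,\Sigma})\ge\inf_BD_\alpha(g_B^*,g_{0,\lambda I_k}),$$
*where $B$ ranges over the centered balls of $\mathbb R^k$.*

## 4. Proof of Theorem 3.1

We minimize jointly over the event and the density. We show that every critical point corresponds to a centered ball in some subspace, or to its complement, and then that only slabs can be minima.

Adding independent exponential variables to a Gaussian quadratic form and then invoking unimodality is an idea of Bock, Diaconis, Huffer and Perlman [6] and of Székely and Bakirov [13]. Here the forms may be indefinite and noncentral, so their densities need not be unimodal. We handle this by using all the critical point equations at once.

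We use two known facts. Convolutions of integrable log-concave functions are log-concave. A central or noncentral $\chi^2$ density with at least two degrees of freedom is log-concave; see [15, Theorem 1(i)], where the result is attributed to Karlin.

Fix $n$, $p$ and $\alpha$.

*First step: elimination of the event and existence of a minimizer.* Let $u(x)=x$ if $\alpha=1$, and $u(x)=e^{(\alpha-1)x}/(\alpha-1)$ otherwise. In both cases $u'(x)=e^{(\alpha-1)x}$. Put
$$R_g=\log(f/g),\qquad J(A,g)=\int_Au(R_g)f,\qquad J(g)=\inf_AJ(A,g),$$
where $A$ ranges over events of probability $p$. For such events, $D_\alpha(g_A^*,g)$ is a fixed, strictly increasing function of $J(A,g)$.

If $g\ne f$, then $R_g$ is a nonconstant polynomial. Its law under $f$ has no atoms and its support is an interval. There is therefore a unique $r=r(g)$ such that $A_g=\{R_g\le r\}$ has probability $p$, and $r$ is continuous in $(m,\Sigma)$. Since $u$ is strictly increasing, $A_g$ is the unique minimizer of $J(\cdot,g)$ up to null sets.

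Define
$$\Phi(g,s)=p\,u(s)-\int\big(u(s)-u(R_g)\big)_+f .$$
Then $J(g)\ge\Phi(g,s)$ for all $g$ and $s$, with equality at $s=r(g)$ when $g\neq f$. The map $x\mapsto(u(s)-u(x))_+$ is Lipschitz with constant $u'(s)$, and the level sets of $R_g$ are null for $g\ne f$. By dominated convergence, $\Phi$ is continuous, and for $g\ne f$ it has a gradient in $(m,\Sigma)$ that is jointly continuous in $(m,\Sigma,s)$. Writing $r'=r(g')$, we have
$$\Phi(g',r)-\Phi(g,r)\le J(g')-J(g)\le\Phi(g',r')-\Phi(g,r').$$
Hence $J$ is continuously differentiable away from $f$, with gradient in the parameters
$$\nabla J(g)=\int_{A_g}e^{(\alpha-1)R_g}\,(\nabla R_g)\,f.\tag{4.1}$$
At $f$, the function $J$ is lower semicontinuous, because $J(g)\ge\Phi(g,0)\to p\,u(0)=J(f)$ as $g\to f$.

Suppose that $g\neq f$ and $J(g)\le J(f)$, and take $A=A_g$. Then $D(g^*,g)\le D_\alpha(g^*,g)\le\log(1/p)$, and also $D(g^*,f)=\log(1/p)$. By (2.1), both $D(g_{m^*,\Sigma^*},f)$ and $D(g_{m^*,\Sigma^*},g)$ are at most $\log(1/p)$. By (2.2), the first bound confines $(m^*,\Sigma^*)$ to a compact subset of the parameter space. The second then does the same for $(m,\Sigma)$. Thus $J$ attains its minimum.

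The minimum is not attained at $f$. Indeed, for the slab $S=\{|x_1|\le a_p\}$, the derivative of $J(S,g)$ with respect to the first variance, at $g=f$, is $p(1-v_p)/2>0$.

*Second step: computation of the gradient.* Let $g\ne f$. After a rotation, $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Let $Z$ be a standard Gaussian vector, and put $\theta_j=1-\lambda_j$ and $b_j=m_j\sqrt{\lambda_j}$. Then
$$R:=R_g(m+\Sigma^{1/2}Z)=\sum_{j=1}^n\Big(\frac{\theta_j}2Z_j^2-b_jZ_j\Big)+\text{const}.\tag{4.2}$$
Call the coordinate $j$ *active* if $(\theta_j,b_j)\ne(0,0)$. Set $w(x)=e^{\alpha x}\mathbb 1_{\{x\le r\}}$. Since $f=e^{R_g}g$, formula (4.1) reads
$$\frac{\partial J}{\partial m_j}=-\frac{\mathbb E[Z_jw(R)]}{\sqrt{\lambda_j}},\qquad\frac{\partial J}{\partial\lambda_j}=-\frac{\mathbb E[(Z_j^2-1)w(R)]}{2\lambda_j}.\tag{4.3}$$

Let $\psi(t)=\mathbb Ee^{\mathrm itR}$. Evaluating the Gaussian integrals gives
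$$|\psi(t)|=\prod_j(1+\theta_j^2t^2)^{-1/4}\exp\Big(-\frac{b_j^2t^2}{2(1+\theta_j^2t^2)}\Big)\tag{4.4}$$
and
$$\mathbb E[Z_je^{\mathrm itR}]=-\frac{b_j\,\mathrm it}{1-\mathrm it\theta_j}\psi(t),\qquad
\mathbb E[(Z_j^2-1)e^{\mathrm itR}]=\Big(\frac{\theta_j\,\mathrm it}{1-\mathrm it\theta_j}+\frac{b_j^2(\mathrm it)^2}{(1-\mathrm it\theta_j)^2}\Big)\psi(t).\tag{4.5}$$

Let $\xi_1,\xi_2,\dots$ be independent standard exponential variables, independent of $Z$. Consider a nonempty list $\Theta=(\eta_1,\dots,\eta_\nu)$ whose entries are values $\theta_j$ of active coordinates, with repetitions allowed. Define
$$H_\Theta(s)=\mathbb E\,w\Big(s+R+\sum_{l=1}^\nu\eta_l\xi_l\Big).$$
This function is continuous and integrable, and $H_\Theta(0)>0$ because $\mathbb P(R<r)>0$. Fourier inversion gives
$$H_\Theta(s)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{(\alpha-\mathrm it)r}}{\alpha-\mathrm it}\,\frac{\psi(t)\,e^{\mathrm its}}{\prod_l(1-\mathrm it\eta_l)}\,dt.\tag{4.6}$$
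If all the $\eta_l$ are nonzero, the integrand is $O(|t|^{-\nu-3/2})$ by (4.4). Otherwise some active coordinate has $\theta_j=0$, and $\psi$ has Gaussian decay. In both cases (4.6) is justified, and $H_\Theta$ has $\nu$ bounded continuous derivatives.

Write $G(\eta)=H_{(\eta)}'(0)$ and $G(\eta,\eta')=H_{(\eta,\eta')}''(0)$. These quantities also depend on $g$. Apply Fourier inversion in the same way to $s\mapsto\mathbb E[Z_jw(s+R)]$ and $s\mapsto\mathbb E[(Z_j^2-1)w(s+R)]$. Using (4.3), (4.5) and $\ell'(\lambda_j)=-\theta_j/\lambda_j$, we obtain for each active coordinate
$$\frac{\partial J}{\partial m_j}=m_jG(\theta_j),\qquad\frac{\partial J}{\partial\lambda_j}=\frac12\ell'(\lambda_j)G(\theta_j)-\frac12m_j^2\,G(\theta_j,\theta_j).\tag{4.7}$$
Formula (4.6) also gives
$$G(\eta)-G(\eta')=(\eta-\eta')\,G(\eta,\eta').\tag{4.8}$$

*Third step: classification of the critical points.* Suppose that $\nabla J(g)=0$. By (4.7), $G(\theta_j)=0$ for every active coordinate, and $G(\theta_j,\theta_j)=0$ whenever $m_j\ne0$.

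Form a list $\Theta$ from the distinct values of $\theta_j$ on active coordinates. Enter a value twice if some coordinate with that value has $m_j\ne0$, and once otherwise. Let $\nu\geq1$ be the length of $\Theta$, and put $H=H_\Theta$ and $\Pi(x)=\prod_l(1-\eta_lx)$. We claim that $\nu=1$.

On polynomials $Q$ of degree at most $\nu-1$, consider the linear form
$$Q\longmapsto\big(Q(d/ds)H'\big)(0).$$
By (4.6), the critical point equations say that it vanishes on
$$\frac{\Pi(x)}{1-\eta x}\quad\text{for each distinct }\eta\in\Theta,\qquad\frac{x\,\Pi(x)}{(1-\eta x)^2}\quad\text{for each repeated }\eta\in\Theta.$$
These are $\nu$ polynomials of degree at most $\nu-1$. They are linearly independent: divide by $\Pi$ and compare poles, noting that $\eta=0$ contributes the functions $1$ and $x$. The linear form is therefore zero. If $\nu\ge2$, it follows that
$$H'(0)=H''(0)=0.\tag{4.9}$$

We show that (4.9) is impossible. Up to a constant, $R+\sum_l\eta_l\xi_l$ is a sum of independent blocks, one for each distinct $\eta$. If $\eta=0$, the block is Gaussian. If $\eta\ne0$, complete the squares in (4.2) and use $2\xi_l\sim\chi^2_2$. The block is then $\eta/2$ times a possibly noncentral $\chi^2$ variable with at least three degrees of freedom. Hence $R+\sum_l\eta_l\xi_l$ has a log-concave density $h$.

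We have $H(s)=e^{\alpha s}\int_{-\infty}^{r-s}e^{\alpha x}h(x)\,dx$, so that
$$H'(s)=\alpha H(s)-e^{\alpha r}h(r-s).\tag{4.10}$$
Since $H$ is $C^2$, we may take $h$ to be $C^1$. The equation $H'(0)=0$ becomes
$$h(r)=\int_{-\infty}^r\alpha e^{\alpha(x-r)}h(x)\,dx>0.$$
Thus $h(r)$ is a weighted average of $h$ over $(-\infty,r)$. Being integrable, $h$ is not a positive constant there, so $h(x)>h(r)$ for some $x<r$. Log-concavity then gives $h'(r)<0$. Differentiating (4.10) yields $H''(0)=e^{\alpha r}h'(r)<0$, which contradicts (4.9).

Hence $\nu=1$. After relabeling the coordinates, this means that for some $k\ge1$ and some $\lambda\ne1$,
$$m=0,\qquad\lambda_1=\dots=\lambda_k=\lambda,\qquad\lambda_{k+1}=\dots=\lambda_n=1.\tag{4.11}$$

*Fourth step: only slabs are minima.* Let $g$ minimize $J$. It has the form (4.11). Put $\theta=1-\lambda$. We first prove that
$$G(\theta,\theta)<0.\tag{4.12}$$

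Let $H_1=H_{(\theta)}$ and $H_2=H_{(\theta,\theta)}$. The function $w$ is log-concave and $R+\theta\xi_1$ is an affine image of $\chi^2_{k+2}$, so $H_1$ is log-concave. Since $H_1(0)>0$ and $H_1'(0)=G(\theta)=0$, we have $xH_1'(x)\le0$ for all $x$. As $H_1$ is integrable, this inequality is strict on some interval on each side of $0$.

Now $H_2(s)=\mathbb EH_1(s+\theta\xi_2)$, and $H_1=H_2-\theta H_2'$ by (4.6). Therefore
$$\theta^2H_2''(0)=\theta H_2'(0)=\mathbb E\big[\theta H_1'(\theta\xi_2)\big]<0,$$
which is (4.12). By dominated convergence in (4.6), differentiated twice, $G(\theta_j,\theta_{j'})$ remains negative for $j,j'\le k$ at all nearby parameters with diagonal covariance matrix.

Suppose that $\lambda>1$. For $y<\lambda$ close to $\lambda$, take
$$\lambda_1=y,\qquad m_1=\sqrt{\ell(\lambda)-\ell(y)},$$
and keep the other parameters fixed. Since $m_1\,dm_1/dy=-\ell'(y)/2$, the terms in $G(\theta_1)$ cancel in (4.7), and
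$$\frac{dJ}{dy}=-\frac12m_1^2\,G(\theta_1,\theta_1)>0.$$
Thus $J$ is smaller at $y<\lambda$ than at $y=\lambda$, a contradiction. Hence $\lambda<1$.

Suppose next that $k\ge2$. Keep $m=0$, and for small $\varepsilon>0$ choose $\lambda_1<\lambda<\lambda_2<1$ with
$$\ell(\lambda_1)=\ell(\lambda)+\varepsilon,\qquad\ell(\lambda_2)=\ell(\lambda)-\varepsilon.$$
Then $\theta_1>\theta_2$, and (4.7) and (4.8) give
$$\frac{dJ}{d\varepsilon}=\frac12\big(G(\theta_1)-G(\theta_2)\big)=\frac12(\theta_1-\theta_2)\,G(\theta_1,\theta_2)<0.$$
This is again a contradiction, so $k=1$.

Every minimizer therefore satisfies $R_g(x)=\frac12(\lambda^{-1}-1)x_1^2+\text{const}$ with $\lambda<1$, up to a rotation, and $A_g$ is a symmetric slab. The minimal divergence is thus $\delta_\alpha(p)$, and it is attained. If a pair $(A,g)$ attains it, then $g$ minimizes $J$ and $A=A_g$ up to a null set. This proves the theorem. $\square$

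## 5. Proofs of the other results

### 5.1. Proof of Corollary 3.2

The ratio of $h_p$ to the uniform density on $[-a_p,a_p]$ lies between $e^{-a_p^2/2}$ and $e^{a_p^2/2}$. As $p\to0$, we have $p\sim a_p\sqrt{2/\pi}$ and $v_p\sim a_p^2/3$. The first limit then follows from $\delta_1(p)=\log(1/p)-\ell(v_p)/2$.

By scaling, $\kappa$ is the minimum of $e^{D_2}$ between a centered uniform density and a centered Gaussian density. Hence
$$\kappa e^{-a_p^2}\le e^{\delta_2(p)}\le\kappa e^{a_p^2}.$$
To evaluate $\kappa$, expand the integral in powers of $y=s^2/2$. The minimum is reached at the unique positive root of
$$\sum_{j\ge1}\frac{2j-1}{2j+1}\,\frac{y^j}{j!}=1.$$
This root is $y\approx1.1301$, which gives $1.2904<\kappa<1.2905$. For $p\le0.01$ we have $a_p^2<1.6\cdot10^{-4}$, so $e^{\delta_2(p)}>1.29$. Theorem 3.1 concludes the proof. $\square$

### 5.2. Proof of Theorem 3.4

We may assume $g\ne f$. With $R$ as in (4.2), let
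$$q=\sup_{s\in\mathbb R}\mathbb E\big[e^{R-s}\mathbb 1_{\{R\le s\}}\big].$$

*First step: reduction to $q$.* On $A$, the weight $W=g^*/g$ equals $e^{R_g}/p$. For every $v>0$,
$$\mathbb P_{g^*}(W\le v)\le\frac1p\,\mathbb E\big[e^R\mathbb 1_{\{R\le\log(pv)\}}\big]\le qv.$$
Under $g^*$, the weight $W$ therefore stochastically dominates $U/q$, with $U$ uniform on $(0,1)$. Since $D_1=\mathbb E_{g^*}\log W$ and $e^{(\alpha-1)D_\alpha}=\mathbb E_{g^*}W^{\alpha-1}$, we get
$$e^{D_\alpha(g^*,g)}\ge c_\alpha/q.$$

*Second step: bound on $q$.* This is an anti-concentration estimate of a standard Fourier type; see [10] for related bounds on Gaussian quadratic forms. From (4.4) and $\log(1+x)\ge x/(1+x)$,
$$-\log|\psi(t)|\ge\sum_j\frac{(b_j^2+\theta_j^2/2)\,t^2}{2(1+\theta_j^2t^2)}\ge\frac{\sigma^2t^2}{2(1+t^2)},\qquad\sigma=\sigma(g).$$
For $\varepsilon\in(0,1]$, bound $e^x\mathbb 1_{\{x\le0\}}$ from above by $\min(e^x,e^{-x/\varepsilon})$. The Fourier transform of this majorant is $(1+\varepsilon)/\big((1-\mathrm it)(1+\mathrm i\varepsilon t)\big)$. Fourier inversion and the substitution $t=\tan y$ give
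$$q\le\frac{1+\varepsilon}{2\pi}\int_{-\pi/2}^{\pi/2}\frac{e^{-\sigma^2\sin^2y/2}}{\sqrt{\cos^2y+\varepsilon^2\sin^2y}}\,dy.\tag{5.1}$$

Taking $\varepsilon=1$ and using $|\sin y|\ge2|y|/\pi$, we find $q\le\sqrt{\pi/2}/\sigma$. This is the first claim. For fixed $\varepsilon$, Laplace's method shows that the right-hand side of (5.1) is equivalent to $(1+\varepsilon)/(\sigma\sqrt{2\pi})$ as $\sigma\to\infty$. Letting $\varepsilon\to0$ gives the second claim. The optimality of the constant is proved in Section 6.1. $\square$

### 5.3. Proof of Corollary 3.5

Theorem 3.4 with $\alpha=1$ gives
$$\sigma(g)^2\le\tfrac\pi2e^2\,e^{2D(g^*,g)}\le12\,e^{2D(g^*,g)}.\tag{5.2}$$

For (i), take $g=g_{m^*,\Sigma^*}$. An index with $\ell(\lambda_j^*)>\ell(1/2)$ satisfies $|\lambda_j^*-1|>1/2$, so it contributes at least $1/8$ to $\sigma(g)^2$. There are thus at most $96\,e^{2K_n}$ such indices, and they come first in the $\ell$-order. Every other index has $1/2\le\lambda_j^*\le2$, and $\ell(x)\le(x-1)^2$ on this interval. Hence, for $k\ge96\,e^{2K_n}$,
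$$K_k-K_n=\frac12\sum_{j>k}\ell(\lambda_j^*)\le\sigma(g)^2\le12\,e^{2K_n}.$$

For (ii), take $g=g_{m^*,\Sigma_k^*}$. Its variance in the direction $\mathbf d_j^*$ is $1$ for $j>k$. Therefore $\sum_{j>k}\big((\mathbf d_j^*)^\top m^*\big)^2\le\sigma(g)^2\le12\,e^{2K_k}$ by (5.2).

The optimality statements are proved in Sections 6.2 to 6.4. $\square$

### 5.4. Proof of Proposition 3.6

Let $\beta$ be the infimum in the statement and let $\theta=1-\lambda$. By the first step of Section 4, we may take $A=A_g$. Under $g$, the weight then has the law of $W=e^R\mathbb 1_{\{R\le r\}}/p$.

At least $k$ terms of (4.2) have $\theta_j\ge\theta$. Up to a constant, each of them is $\theta_j/2$ times a noncentral $\chi_1^2$ variable. By the Poisson mixture representation, a noncentral $\chi_1^2$ variable is a central one plus an independent term. Moreover, $\theta_j\chi_1^2/2$ has the law of $\theta\chi_1^2/2$ plus an independent term, because the difference $(e^{-x/\theta_j}-e^{-x/\theta})/(2x)$ of their Lévy densities is nonnegative. We can thus write $R=R_1+R_2$ in law, with $R_1=\theta\chi_k^2/2$ and $R_2$ independent.

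Write $W=\overline W\,W'$ with $\overline W=\mathbb E[W\mid R_2]$. Given $R_2$, and when $\overline W>0$, the variable $W'$ is proportional to $e^{R_1}\mathbb 1_{\{R_1\le r-R_2\}}$ and has mean one. It is therefore distributed as the weight of a centered ball of $\mathbb R^k$ under $g_{0,\lambda I_k}$. Since $\mathbb E\overline W=1$, Jensen's inequality gives
$$\mathbb EW^\alpha\ge e^{(\alpha-1)\beta}\,\mathbb E\overline W^{\alpha}\ge e^{(\alpha-1)\beta}\quad\text{if }\alpha>1,$$
and $\mathbb E[W\log W]\ge\mathbb E[\overline W\log\overline W]+\beta\ge\beta$ if $\alpha=1$. $\square$

## 6. Sharpness on four test cases

For a standard normal variable $Y$, set
$$p_t=\mathbb P(Y\ge t),\qquad\mu_t=\mathbb E[Y\mid Y\ge t],\qquad\Delta_t=\log(1/p_t)-\mu_t^2/2.$$
As $t\to\infty$, the usual expansions of the Gaussian tail give
$$p_t\sim\frac{e^{-t^2/2}}{t\sqrt{2\pi}},\qquad\mu_t^2=t^2+2+o(1),\qquad e^{\Delta_t}\sim\frac{\sqrt{2\pi}}e\,t.$$

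### 6.1. Test case 1: a half-space

Take $A=\{x_1\ge t\}$ and $g=g_{te_1,I_n}$, so that $\sigma(g)=t$. On $A$,
$$\frac{g^*}{g}=\frac{e^{-t^2/2}}{p_t}\,e^{-t(x_1-t)}.$$
Under $g^*$, the variable $t(x_1-t)$ converges in law to a standard exponential variable, and its mean tends to $1$. Hence $e^{D_\alpha(g^*,g)}\sim c_\alpha\sqrt{2\pi}\,t$ for every $\alpha\ge1$. The asymptotic constant in Theorem 3.4 is optimal.

### 6.2. Test case 2: a small ball

Take $A=\{\|x\|\le\varepsilon\}$ and let $\varepsilon\to0$ with $n$ fixed. All eigenvalues of $\Sigma^*$ tend to $0$, so $K_k\to\infty$ for every $k<n$. The rescaled conditional law tends to the uniform law on the unit ball, whose covariance matrix is $I_n/(n+2)$. By (3.1),
$$K_n\longrightarrow\frac n2\log\frac{2e}{n+2}+\log\Gamma\Big(\frac n2+1\Big).$$
By Stirling's formula, this limit is $\frac12\log(\pi n)-1+o(1)$ as $n\to\infty$. So $(e^2/\pi-o(1))\,e^{2K_n}$ directions can be needed before $K_k$ admits any bound in terms of $K_n$. The threshold in Corollary 3.5(i) has the right order.

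### 6.3. Test case 3: a large ball

Take $A=\{\|x\|^2\le n-t\sqrt{2n}\}$ and let $n\to\infty$ with $t$ fixed. By symmetry, $m^*=0$ and $\Sigma^*=\lambda I_n$. The central limit theorem and uniform integrability give
$$p\to p_t,\qquad\lambda=1-(\mu_t+o(1))\sqrt{2/n}.$$
By (3.1), $K_n\to\Delta_t$, while $K_k-K_n\to\mu_t^2/2$ for every fixed $k$. As $t\to\infty$, we have $\mu_t^2/2\sim\frac{e^2}{4\pi}e^{2\Delta_t}$. The loss in Corollary 3.5(i) has the right order.

### 6.4. Test case 4: a corner

Take $A=\{x_1\ge T,\ x_2\ge t\}$ and let $T\to\infty$ with $t$ fixed. The coordinates are independent under $g^*$, and the first variance tends to $0$. Eventually $\mathbf d_1^*=\pm e_1$, and the distance from $m^*$ to this axis is $\mu_t$.

The divergence $K_1$ is the sum of the contributions of the first two coordinates. By the half-space limit [3, Lemma 8] recalled in Section 3.1,
$$K_1\longrightarrow\tfrac12\log(2\pi/e)+\Delta_t.$$
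As $t\to\infty$, the limit of $e^{K_1}$ is equivalent to $2\pi e^{-3/2}\mu_t$. Corollary 3.5(ii) is therefore optimal up to a constant factor.

## 7. Conclusion

For events under the standard Gaussian law, the best performance that a Gaussian auxiliary density can reach at a given probability is now known exactly. It is attained only by symmetric slabs, with a single projection direction. For any other event, the projection of [9] has bounded KL divergence with a bounded number of directions whenever a full covariance matrix has bounded divergence, and Corollary 3.5 gives the optimal orders.

Two problems remain open. Corollary 3.5 concerns the KL divergence with exactly known parameters; it says nothing about the variance of the projected density or about the error made in estimating $(m^*,\Sigma^*)$. Also, the proof of Theorem 3.1 relies on the log-likelihood ratio being quadratic, and we do not know the best events for mixtures of a fixed number of Gaussian densities.

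## References

[1] S. Asmussen and P. W. Glynn, *Stochastic Simulation: Algorithms and Analysis*, Springer, 2007.

[2] S.-K. Au and J. L. Beck, Important sampling in high dimensions, *Structural Safety* 25 (2003).

[3] J. Beh, E. Flayac, J. Morio and F. Simatos, Consistency considerations for rare-event importance sampling, arXiv:2611.10094.

[4] J. Beh, J. Morio and F. Simatos, Phase transition for conditional covariance matrices estimated by importance sampling, and implications for cross-entropy schemes in high dimension, arXiv:2511.11351.

[5] J. Beh, Y. Shadmi and F. Simatos, Insight from the Kullback–Leibler divergence into adaptive importance sampling schemes for rare event analysis in high dimension, *Ann. Appl. Probab.* 35 (2025).

[6] M. E. Bock, P. Diaconis, F. W. Huffer and M. D. Perlman, Inequalities for linear combinations of gamma random variables, *Canad. J. Statist.* 15 (1987).

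[7] S. Chatterjee and P. Diaconis, The sample size required in importance sampling, *Ann. Appl. Probab.* 28 (2018).

[8] M. El Masri, J. Morio and F. Simatos, Improvement of the cross-entropy method in high dimension for failure probability estimation through a one-dimensional projection without gradient estimation, arXiv:2012.11241.

[9] M. El Masri, J. Morio and F. Simatos, Optimal projection to improve parametric importance sampling in high dimension, arXiv:2107.06091.

[10] F. Götze, A. Naumov, V. Spokoiny and V. Ulyanov, Large ball probabilities, Gaussian comparison and anti-concentration, *Bernoulli* 25 (2019).

[11] M. Li, H. Reimann, T. Schorlepp and G. Stadler, Beyond exponential tilting: sharp asymptotics and improved importance sampling for rare events, arXiv:2610.27434.

[12] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[13] G. J. Székely and N. K. Bakirov, Extremal probabilities for Gaussian quadratic forms, *Probab. Theory Related Fields* 126 (2003).

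[14] Q. Wang, A. Katsevich and S. Tong, Geometry-informed importance sampling for rare events, arXiv:2610.27442.

[15] Y. Yu, The shape of the noncentral $\chi^2$ density, arXiv:1106.5241.
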